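# Trading Sources for Time: Near-Linear Information Sets for Hypothesis Testing with Misclassification Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer must choose, in advance, a few of $n$ conditionally independent sources in order to decide among $m$ hypotheses. We ask how much longer the chosen sources must be observed to perform as well as all $n$. We prove that, for arbitrary likelihoods and at every finite sample size, sources and time can be exchanged almost one for one until about $m$ sources remain. For every integer $\tau$, a polynomial-time sampling algorithm keeps $(1+\epsilon)n/\tau+\tilde O(\epsilon^{-4}m\ln(1/\delta))$ sources on average. Observed $\tau$ times as long, they incur at most $1+\epsilon$ times the expected penalty of the whole network, plus $\delta$. The algorithm does not need the prior, the penalties or the horizon, and its data suffice to approximately simulate the data of the whole network. When all errors are penalized and log-likelihood ratios are at most $L$, we remove $\delta$: one fixed set, with a size term nearly linear in $mL$, has relative error $\epsilon$ at all horizons. Lower bounds show that both size terms are optimal up to logarithmic factors for fixed $\epsilon$, in the range where they are below $m^2$.

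## 1 Introduction

A monitoring system may have access to thousands of sensors and the resources to operate only a few. Its mistakes also differ in severity: overlooking a gas leak is worse than raising a false alarm. Bhargav et al. (2024) model this situation by a penalty matrix. They select sources according to the penalties of the hypotheses that those sources can never tell apart.

By that criterion, $m-1$ sources are always as good as the entire network, because a partition of $m$ hypotheses can be refined at most $m-1$ times (compare Bondy, 1972). However, the criterion does not control how long one has to wait. A source that separates two hypotheses very faintly counts as much as one that separates them at once.

We study the finite-sample form of this question. If only a fraction $1/\tau$ of the sources is kept, the best one can hope for in general is to wait $\tau$ times as long, as a network of identical sources shows. We prove that this rate is essentially attainable in every network, until the number of sources is nearly linear in $m$.

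### 1.1 Related Work

Greedy selection is near-optimal for information gain (Krause and Guestrin, 2005), while decision-theoretic value of information is hard even to evaluate exactly (Krause and Guestrin, 2009). Ye et al. (2021) and Bhargav et al. (2024, 2025) analyze objectives determined by observational equivalence and compare with the best subset. Our objective is the expected penalty after finitely many samples, and our benchmark is the whole network.

In linear Gaussian models, information is a positive semidefinite matrix, and spectral sparsification answers our question (Spielman and Srivastava, 2011; Batson et al., 2012; de Carli Silva et al., 2016). This approach is used in experimental design (Allen-Zhu et al., 2017; Lau and Zhou, 2020) and actuator scheduling (Siami et al., 2021). For general likelihoods one can sparsify Hellinger distances, estimate the hypothesis, and resample from the estimate. That route gives additive error $\epsilon$ but multiplies the number of observations by $O(\epsilon^{-2}\ln(m/\epsilon))$. We reduce this factor to $1+\epsilon$. Appendix B shows that spectral approximation alone cannot do so.

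General experiments have been compared in the limit of many samples by Moscarini and Smith (2002), Mu et al. (2021) and Farooq et al. (2024). The result closest to ours is due to Tsitsiklis (1988): in decentralized detection, $m(m-1)/2$ distinct sensor rules attain the optimal error exponent. By allowing a factor $1+\epsilon$, we obtain a statement about the penalty itself at every sample size, with a count nearly linear in $m$ for bounded likelihood ratios.

Our proof combines several existing ideas: leverage sampling, localization by a pilot estimate (Le Cam, 1986), Lindeberg's replacement argument, Gaussian smoothing of a decision problem (as in Abernethy et al., 2014), and power-series kernels (as in Shalev-Shwartz et al., 2011).

### 1.2 Contributions

First, we give a sampling algorithm that exchanges sources for time at rate $1+\epsilon$ for every decision problem (Theorem 1), and deduce a simulation theorem (Corollary 2). Next, we obtain fixed sets that work at all horizons (Corollary 3), with purely relative error when every mistake is penalized (Theorem 4). Finally, we prove nearly matching lower bounds on the number of sources (Theorem 5). The proofs are in Appendix A.

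## 2 Finite-Sample Information Set Selection Problem

Let $\Theta=\{1,\dots,m\}$, $m\ge2$, be the hypotheses and $\mathcal D=\{1,\dots,n\}$ the sources. At each time step, source $i$ emits an observation in $O_i$ with likelihood $\ell_i(\cdot|\theta)$.

**Assumption 1.** The sets $O_i$ are finite, and the likelihoods are known and positive. Given $\theta$, observations are independent across sources and time.

Let $L=\max_{i,o,p,q}|\ln(\ell_i(o|p)/\ell_i(o|q))|$. No bound in this section depends on $L$.

A *decision problem* consists of a prior $\mu$ and a penalty matrix $\Xi=[\xi_{\theta a}]\in[0,1]^{\Theta\times\mathcal A}$, where $\mathcal A$ is any finite set of actions. Classification is the case $\mathcal A=\Theta$.

**Definition (Bayes Penalty).** Let $P^{\mathcal I,t}_\theta$ be the law of $t$ observations from each source in $\mathcal I\subseteq\mathcal D$. The least expected penalty attainable from these data is
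$$R_t(\mathcal I)=\sum_x\min_{a\in\mathcal A}\sum_{\theta}\mu_\theta\,\xi_{\theta a}\,P^{\mathcal I,t}_\theta(x).$$

It is attained by updating beliefs with Bayes' rule and taking the action of least posterior penalty. It is non-increasing in $t$ and in $\mathcal I$.

**Problem 1.** Given an integer $\tau\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, find a small set $\mathcal I$ such that
$$R_{\tau t}(\mathcal I)\le(1+\epsilon)R_t(\mathcal D)+\delta. \tag{1}$$

Throughout, $\tilde O(X)$ hides fixed powers of $\ln(mX/\epsilon)$.

### 2.1 Leverage Scores and Sampling Algorithm

**Definition (Hellinger Leverage).** Let $b_{i,o}\in\mathbb R^m$ be the vector $(\sqrt{\ell_i(o|\theta)})_\theta$ with its average subtracted from every entry. Put
$$H_i=\sum_{o\in O_i}b_{i,o}b_{i,o}^\top,\qquad H=\sum_iH_i,\qquad \sigma_i=\operatorname{tr}(H^+H_i),$$
where $H^+$ is the pseudoinverse of $H$.

> **Algorithm 1: Leverage Sampling of Sources**
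>
> **Input:** the likelihoods, $\tau$, $\epsilon$, and an oversampling factor $B$.
>
> 1. Compute $\sigma_1,\dots,\sigma_n$.
> 2. Put each $i$ in $\mathcal I$ independently with probability $p_i=\min\{1,\ (1+\epsilon)/\tau+B\sigma_i\}$.
> 3. Return $\mathcal I$.

Since $\sum_i\sigma_i=\operatorname{rank}H\le m-1$,
$$\mathbb E|\mathcal I|\le(1+\epsilon)\frac n\tau+Bm. \tag{2}$$
By the Chernoff bound, $|\mathcal I|$ exceeds $1+\epsilon$ times the right side with probability at most $e^{-\epsilon^2B/3}$. For any source costs $c_i\ge0$, we likewise have $\mathbb E\,c(\mathcal I)\le(1+\epsilon)c(\mathcal D)/\tau+Bm\max_ic_i$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let*
$$B_0=\frac{C_0}{\epsilon^4}\,\ln\frac m\delta\cdot\ln\Big(\frac m\epsilon\ln\frac m\delta\Big).$$
*Under Assumption 1, for every decision problem and every horizon $t\ge1$, the output of Algorithm 1 satisfies:*

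*(a) If $B\ge B_0$, then $\mathbb E\,R_{\tau t}(\mathcal I)\le(1+\epsilon)R_t(\mathcal D)+\delta$.*

*(b) If $\rho\in(0,1/2]$ and $B\ge B_0\,\epsilon^{-1}\ln(2/\rho)$, then (1) holds with probability at least $1-\rho$.*

When $n\ge Bm/\epsilon$, take $\tau=\lfloor\epsilon n/(Bm)\rfloor$. On average the algorithm then keeps $O(Bm/\epsilon)$ sources and uses at most $1+2\epsilon$ times as many observations as the whole network. For fixed $\epsilon$ and $\delta=m^{-O(1)}$, this is $O(m\ln^2m)$ sources, however large $n$ is.

The difficulty is that the value of a source is not linear in its number of observations. Near a tie between actions, $k$ weak observations can be worth only about $\sqrt k$ times as much as one. We perturb the log-beliefs by a Gaussian vector that is small in every coordinate, so the penalty barely changes. Its covariance is chosen to be large in the directions in which the sources move the log-beliefs. After this perturbation, $k$ batches from a source of small leverage are worth at least about $k$ times one batch (Lemma 8). The perturbation is used only in the analysis.

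The algorithm never sees the decision problem, so Theorem 1 also has a form that mentions no penalties.

**Corollary 2.** *Let $B\ge B_0$ and $t\ge1$. There is a randomized map, independent of $\theta$, that takes $\mathcal I$ and its $\tau t$ rounds of data and outputs $t$ rounds of data for all $n$ sources. Its output law $Q_\theta$, averaged over $\mathcal I$, satisfies*
$$Q_\theta(E)\le(1+\epsilon)P_\theta^{\mathcal D,t}(E)+\delta\qquad\text{for every }\theta\text{ and every event }E.$$

Any procedure built for the whole network can therefore be run on the selected sources, with nearly the same guarantees under each hypothesis.

## 3 Fixed Information Sets

A designer may want a single draw of $\mathcal I$ to serve many horizons and decision problems.

**Corollary 3.** *In each case below, there is $B=\tilde O(\epsilon^{-5}(d+1)\ln(1/\delta))$ such that, with probability at least $0.99$, inequality (1) holds simultaneously for all $t\ge1$ and*

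*(a) one given decision problem, with $d=0$;*

*(b) one given penalty matrix and all priors, with $d=m$;*

*(c) all $m\times m$ penalty matrices and all priors, with $d=m^2$.*

Part (b) handles a separate bound for each hypothesis. Suppose a classifier for the whole network has expected penalty at most $r_\theta$ under each $\theta$. By the minimax theorem, some randomized classifier for the fixed set $\mathcal I$ has expected penalty at most $(1+\epsilon)r_\theta+\delta$ under each $\theta$.

At long horizons the penalty may fall far below $\delta$. We can remove $\delta$ under the following condition, which is implied by the uniform prior and distinct penalties of Bhargav et al. (2024).

**Assumption 2.** $\mathcal A=\Theta$, the diagonal of $\Xi$ is zero, and $\nu:=\min_{p\ne q}\mu_p\xi_{pq}>0$.

**Theorem 4.** *Under Assumptions 1 and 2, there is $B=\tilde O\big(\epsilon^{-7}(L+\ln(m/\nu))\big)$ such that, with probability at least $0.98$,*
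$$R_{\tau t}(\mathcal I)\le(1+\epsilon)R_t(\mathcal D)\qquad\text{for all }t\ge1.$$

**Remark.** Consider $n$ identical sensors that each apply their own quantizer, as in Tsitsiklis (1988). Regard the messages as sources; quantization does not increase $L$. Apply Theorem 4 with $t=1$ and $\tau=\max\{1,\lfloor\epsilon n/(Bm)\rfloor\}$. Then $(1+O(\epsilon))n$ sensors, using only $O(Bm/\epsilon)$ distinct quantizers, come within a factor $1+\epsilon$ of the original penalty. This holds for every $n$.

## 4 Lower Bounds on the Number of Sources

The next result applies even if the selection knows the decision problem and may use a constant factor more observations.

**Theorem 5.** *Let $d\ge2$ divide $m$, and let $L>0$. There is a network of binary sources, with log-likelihood ratios at most $L$ and $m(d-1)/2\le n\le md/2$, for which the following holds under the uniform prior and 0–1 penalties. For every $t$,*
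$$R_t(\mathcal D)\le m\,(2e^{-L/2})^t,$$
*while every random set with $\mathbb E|\mathcal I|\le n/4$ and $\tau\,\mathbb E|\mathcal I|\le\lambda n$ satisfies*
$$\mathbb E\,R_{\tau t}(\mathcal I)\ge2^{-8\lambda dt-3}.$$

To compare with our upper bounds, suppose a selection has expected size at most $4n/\tau+k$. Take $\tau=32$. If $k\le n/8$, Theorem 5 applies with $\lambda=8$. Taking $t=1$ and $L$ large then contradicts the guarantee of Theorem 1(a) whenever $\delta<2^{-64d-3}$. Taking $t$ large contradicts the guarantee of Theorem 4 whenever $L>2(64d+1)\ln2$.

Hence, for $m$ a power of two, $\delta$ small and $L$ large, the two guarantees require, respectively,
$$k=\Omega\big(m\min\{m,\ln(1/\delta)\}\big)\qquad\text{and}\qquad k=\Omega\big(m\min\{m,L\}\big).$$
In particular, for fixed $\epsilon$ and $e^{-m}\le\delta\le1/m$, the term $B_0m$ is optimal up to one factor of $\ln m$.

## 5 Conclusion

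In any network of conditionally independent sources, a number of sources nearly linear in $m$ can replace all the others, with almost no increase in the total number of observations. This holds at every finite horizon and for every penalty matrix. We have not optimized the powers of $\epsilon$ or closed the remaining logarithmic gap. We also do not know whether the extra factors $m$ and $m^2$ in Corollary 3(b) and (c) are optimal.

## Appendix A. Proofs

Write $h_i(p,q)=\sum_o\big(\sqrt{\ell_i(o|p)}-\sqrt{\ell_i(o|q)}\big)^2=(e_p-e_q)^\top H_i(e_p-e_q)$, and let $h=\sum_ih_i$. Each $b_{i,o}$ lies in the range of $H$, so Cauchy–Schwarz gives
$$h_i(p,q)\le\sigma_i\,h(p,q). \tag{3}$$
We also use the following bound for independent non-negative variables $X_i$ and $y>0$ (Maurer, 2003):
$$\mathbb P\Big(\sum X_i\le\sum\mathbb EX_i-y\Big)\le\exp\Big(-\frac{y^2}{2\sum\mathbb EX_i^2}\Big). \tag{4}$$
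Products, powers, exponentials and logarithms of vectors are taken entrywise.

### A.1 Proof of Theorem 1

If $\tau=1$, the algorithm returns $\mathcal D$, so assume $\tau\ge2$. Let $\alpha=\epsilon/20$. Take $r=1$ for part (a) and $r=\alpha^{-1}\ln(2/\rho)$ for part (b). Set
$$\Lambda=\frac4\alpha\ln\frac{2m}\delta,\qquad s^2=\frac{\alpha^2}{2\ln(m\Lambda)},\qquad\kappa=e^{-1/(4s^2)},\qquad w_i=\frac{18\Lambda\sigma_i}{s^2}.$$
For large $C_0$, the hypothesis on $B$ gives $B\sigma_i\ge3rw_i/\alpha$. Since $s^{-2}\ge800\ln(m\Lambda)$ and $xe^{-x/8}\le3$,
$$\kappa\sum_iw_i\le18m\Lambda\, s^{-2}e^{-1/(4s^2)}\le54(m\Lambda)^{-99}\le\alpha. \tag{5}$$

We first work near a fixed hypothesis $\hat\theta$, on the set
$$S=S(\hat\theta)=\{\theta:\ t\,h(\hat\theta,\theta)\le\Lambda\}.$$
Let $y_i(o)=\big(\ln(\ell_i(o|\theta)/\ell_i(o|\hat\theta))\big)_{\theta\in S}$.

**Lemma 6.** *There is a subspace $V\subseteq\mathbb R^S$ with a Euclidean norm $\|\cdot\|_*$ satisfying $\|y\|_\infty\le s\|y\|_*$, and there are sets $G_i\subseteq O_i$ with $y_i(G_i)\subseteq V$, such that for $o\sim\ell_i(\cdot|\hat\theta)$ and $\eta_i=\Lambda\sigma_i/t$,*
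$$\mathbb P(o\notin G_i)\le4\eta_i,\qquad\mathbb E\big[\|y_i\|_*^2\mathbf 1_{G_i}\big]\le\frac{10\eta_i}{s^2},\qquad\big\|\mathbb E[y_i\mathbf 1_{G_i}]\big\|_*\le\frac{8\eta_i}s.$$

*Proof.* For $\theta\in S$ let $f_\theta=\sqrt{t/\Lambda}\,H^{1/2}(e_\theta-e_{\hat\theta})$, so $\|f_\theta\|\le1$. In the Hilbert space $\bigoplus_{j\ge1}(\mathbb R^m)^{\otimes j}$, the vector $\Phi_\theta=s\bigoplus_j2^{-j/2}f_\theta^{\otimes j}$ has norm at most $s$. Let $V$ be the image of the map $Y\mapsto(\langle\Phi_\theta,Y\rangle)_{\theta\in S}$, and let $\|y\|_*$ be the least norm of a preimage of $y$. This norm is Euclidean, and $\|y\|_\infty\le s\|y\|_*$.

For $\zeta\in\mathbb R^m$ and $z=(\langle f_\theta,\zeta\rangle)_\theta$, the preimage $s^{-1}\bigoplus_j2^{j/2}a_j\zeta^{\otimes j}$ shows that
$$\Big\|\sum_{j\ge1}a_jz^j\Big\|_*^2\le s^{-2}\sum_{j\ge1}2^ja_j^2\|\zeta\|^{2j} \tag{6}$$
whenever the right side is finite.

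Take $\zeta=\sqrt{\Lambda/t}\,(H^+)^{1/2}b_{i,o}\big/\sqrt{\ell_i(o|\hat\theta)}$. Then $z_\theta=\sqrt{\ell_i(o|\theta)/\ell_i(o|\hat\theta)}-1$, and
$$y_i=2\ln(1+z),\qquad\mathbb E\|\zeta\|^2=\eta_i,\qquad\mathbb E[2z+z^2]=0.$$
Let $G_i=\{\|\zeta\|\le1/2\}$. The first claim is Markov's inequality.

On $G_i$, inequality (6) gives $\|y_i-2z\|_*^2\le8\|\zeta\|^4/s^2$ and $\|y_i\|_*^2\le(8\|\zeta\|^2+8\|\zeta\|^4)/s^2\le10\|\zeta\|^2/s^2$. This proves the second claim.

Off $G_i$ we have $\|2z\|_*\le\sqrt8\,\|\zeta\|/s\le6\|\zeta\|^2/s$, and everywhere $\|z^2\|_*\le2\|\zeta\|^2/s$. The third claim follows from the identity
$$\mathbb E[y_i\mathbf 1_{G_i}]=\mathbb E\big[(y_i-2z)\mathbf 1_{G_i}-2z\mathbf 1_{G_i^c}-z^2\big].\qquad\blacksquare$$

Let $\mathcal C$ be the set of continuous, non-negative, concave functions on $\mathbb R_{\ge0}^S$ that are homogeneous of degree one. Such functions are superadditive, hence monotone. Let $Z$ be a standard Gaussian vector of $(V,\|\cdot\|_*)$. Each coordinate $Z_\theta$ has variance at most $s^2$. Define
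$$(T_i\psi)(v)=\sum_{x\in O_i^t}\psi\Big(\big(v_\theta P_\theta^{\{i\},t}(x)\big)_\theta\Big),\qquad(M\psi)(v)=\mathbb E\,\psi(ve^Z).$$
Thus $T_i$ adds one *batch* of $t$ observations from source $i$, and $M$ perturbs the beliefs. These linear operators commute, preserve inequalities, and map $\mathcal C$ to itself.

For $\chi\in\mathcal C$, superadditivity gives $T_i\chi\le\chi$. Moreover,
$$e^{-\alpha}\chi\le M\chi\le e^{\alpha/2}\chi. \tag{7}$$
The upper bound is Jensen's inequality with $\mathbb Ee^{Z_\theta}\le e^{s^2/2}$. The lower bound follows from $\chi(ve^Z)\ge e^{\min_\theta Z_\theta}\chi(v)$ and $\mathbb E\min_\theta Z_\theta\ge-s\sqrt{2\ln m}\ge-\alpha$.

**Lemma 7.** *Let $\psi$ be continuous and homogeneous of degree one, with $0\le\psi\le\chi$ for some $\chi\in\mathcal C$. For every integer $j\ge0$ with $jw_i\le1/2$,*
$$T_i^jM\psi\ge(1-jw_i)M\psi-\kappa\,jw_i\,M\chi.$$

*Proof.* Draw $jt$ observations from source $i$ under $\hat\theta$. Let $G$ be the event that all of them lie in $G_i$, and let $W$ be the sum of their vectors $y_i$. Put $\eta=jt\eta_i=jw_is^2/18\le1/36$ and $\bar W=\mathbb E[W\mathbf 1_G]$. By Lemma 6 and independence,
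$$\mathbb P(G)\ge1-4\eta,\qquad\|\bar W\|_*\le\frac{8\eta}s,\qquad\mathbb E\big[\|W\|_*^2\mathbf 1_G\big]\le\frac{10\eta+64\eta^2}{s^2}\le\frac{12\eta}{s^2}.$$

By homogeneity, $T_i^jM\psi(v)=\mathbb E\,\psi(ve^{Z+W})$. On $G$ we have $W\in V$, so the shift by $W$ multiplies the Gaussian density by $e^{\langle Z,W\rangle_*-\|W\|_*^2/2}$. Using $\psi\ge0$ and $e^x\ge1+x$,
$$
\begin{aligned}
T_i^jM\psi(v)&\ge\mathbb E\Big[\psi(ve^Z)\,\mathbf 1_G\,e^{\langle Z,W\rangle_*-\|W\|_*^2/2}\Big]\\
&\ge\mathbb E\Big[\psi(ve^Z)\big(1-10\eta/s^2+\langle Z,\bar W\rangle_*\big)\Big].
\end{aligned}\tag{8}
$$
If $\bar W=0$ we are done. Otherwise $\Gamma=-\langle Z,\bar W\rangle_*/\|\bar W\|_*$ is standard normal. With $U=(\Gamma-1/s)_+$,
$$\langle Z,\bar W\rangle_*\ge-8\eta/s^2-(8\eta/s)\,U.$$

Since $\mathbb EU^2\le\frac12e^{-1/(2s^2)}$, Cauchy–Schwarz gives $\mathbb E[Ue^{Z_\theta}]\le e^{s^2}\kappa/\sqrt2\le\kappa$. By Jensen's inequality, monotonicity and (7),
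$$\mathbb E[U\psi(ve^Z)]\le\mathbb E\,\chi(vUe^Z)\le\chi\big(v\,\mathbb E[Ue^Z]\big)\le\kappa\chi(v)\le2\kappa M\chi(v).$$
Substituting into (8) yields $T_i^jM\psi\ge(1-18\eta/s^2)M\psi-16\kappa(\eta/s)M\chi$. The claim follows because $18\eta/s^2=jw_i$ and $s\le1$. $\blacksquare$

**Lemma 8 (Repeated observations keep their value).** *Let $F=M^2\chi$ with $\chi\in\mathcal C$, and let $k\ge1$ be an integer with $kw_i\le\alpha$. Then*
$$k\big[(1-\alpha)(F-T_iF)-\kappa w_iF\big]\ \le\ F-T_i^kF\ \le\ 2kw_iF.$$

*Proof.* For the upper bound, apply Lemma 7 with both functions equal to $M\chi$.

For the lower bound, let $\psi=M\chi-T_iM\chi$. Lemma 7, with both functions equal to $\chi$ and $j=1$, shows that $0\le\psi\le2w_iM\chi$. Now apply Lemma 7 to $\psi$ with the dominating function $2w_iM\chi\in\mathcal C$. Since $M\psi=F-T_iF$, for $0\le j<k$ we get
$$T_i^j(F-T_iF)\ge(1-\alpha)(F-T_iF)-2\alpha\kappa w_iF.$$
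Sum over $j$. The left side telescopes, and $2\alpha\le1$. $\blacksquare$

We now prove the theorem in four steps.

**Step 1: Splitting the sample.** Call source $i$ *heavy* if $rw_i>\alpha/2$, and set $\tau_i=1$ for it. For the other, *light*, sources set
$$\tau_i=\min\{\tau,\lfloor\alpha/(rw_i)\rfloor\}\ge2,$$
with $\tau_i=\tau$ if $w_i=0$.

Let $\mathcal I_0$ contain every heavy source, and each light source with probability $\alpha/\tau_i$. Let $\mathcal I_1$ contain each light source with probability $q_i=1/((1-\alpha)^2\tau_i)$. All choices are independent.

A heavy source has $p_i=1$. A light source lies in $\mathcal I_0\cup\mathcal I_1$ with probability at most
$$\frac{1+4\alpha}{\tau_i}\le(1+4\alpha)\Big(\frac1\tau+\frac{2rw_i}\alpha\Big)\le\frac{1+\epsilon}\tau+B\sigma_i.$$
We may therefore couple the sets so that $\mathcal I\supseteq\mathcal I_0\cup\mathcal I_1$. We will use only $\tau_i\le\tau$ batches from source $i$.

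**Step 2: A pilot estimate.** Let $\mathcal E$ be the event that
$$\sum_{i\in\mathcal I_0}\tau_ih_i(p,q)\ge\alpha h(p,q)/2\qquad\text{for all }p,q.$$
Fix a pair with $h=h(p,q)>0$. The sum has mean at least $\alpha h$. Light sources satisfy $\tau_i\sigma_i\le\alpha/(18r\Lambda)$, so by (3) the second moments of their terms add up to at most $\alpha^2h^2/(18r\Lambda)$. By (4),
$$\mathbb P(\mathcal E^c)\le m^2e^{-2r\Lambda}\le\min\{\delta/2,\ e^{-\alpha r}\}. \tag{9}$$

Fix $\mathcal I_0$ for which $\mathcal E$ holds. Let $x$ be its data, with law $P_\theta$, and let $\hat\theta(x)$ be a maximum likelihood estimate. If $t\,h(p,q)>\Lambda$, then
$$P_p(\hat\theta=q)\le\sum_x\sqrt{P_p(x)P_q(x)}=\prod_{i\in\mathcal I_0}\Big(1-\frac{h_i(p,q)}2\Big)^{\tau_it}\le e^{-\alpha\Lambda/4}=\frac\delta{2m}.$$
So the true hypothesis lies outside $S(\hat\theta)$ with probability at most $\delta/2$.

**Step 3: The smoothed penalty.** Let $\mathcal J=\mathcal D\setminus\mathcal I_0$, which contains only light sources. For each $x$, work on $S(\hat\theta(x))$. Let $M_x$ be the corresponding smoothing operator, let $v^x=(\mu_\theta P_\theta(x))_{\theta\in S(\hat\theta(x))}$, and let $\varphi(v)=\min_a\sum_\theta v_\theta\xi_{\theta a}$, which lies in $\mathcal C$. For batch counts $N=(N_i)_{i\in\mathcal J}$, define
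$$\mathcal F(N)=\sum_x\Big(M_x^2\prod_{i\in\mathcal J}T_i^{N_i}\varphi\Big)(v^x).$$

Let $R(N)$ be the Bayes penalty given the pilot data and these batches. Deleting the coordinates outside $S(\hat\theta(x))$ lowers this penalty by an amount between $0$ and $\delta/2$, because penalties lie in $[0,1]$. By (7),
$$e^{-\alpha}\mathcal F(N)\le R(N)\le e^{2\alpha}\mathcal F(N)+\delta/2.$$
Let $N_i^*=\tau_i\mathbf 1\{i\in\mathcal I_1\}$. The pilot data include at least one batch from each source in $\mathcal I_0$, so $R(\mathbf 1)\le R_t(\mathcal D)$. Hence
$$\mathcal F(\mathbf 1)\le e^\alpha R_t(\mathcal D),\qquad R_{\tau t}(\mathcal I)\le e^{2\alpha}\mathcal F(N^*)+\delta/2. \tag{10}$$

**Step 4: Replacing one source at a time.** Fix $i\in\mathcal J$ and all other counts, and write $\mathcal F_k$ for the value of $\mathcal F$ at $N_i=k$. We claim that
$$(1-q_i)\mathcal F_0^r+q_i\mathcal F_{\tau_i}^r\le e^{2r\kappa w_i}\mathcal F_1^r. \tag{11}$$
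If $\mathcal F_0=0$, all terms vanish. Otherwise let $g=1-\mathcal F_1/\mathcal F_0$ and $g'=1-\mathcal F_{\tau_i}/\mathcal F_0$. Lemma 8, summed over $x$, gives
$$0\le g\le\alpha,\qquad0\le rg'\le2\alpha,\qquad g'\ge\tau_i\big[(1-\alpha)g-\kappa w_i\big].$$
In particular, $(1-g')^r\le1-rg'+(rg')^2/2\le1-(1-\alpha)rg'$. Therefore
$$
\begin{aligned}
1-q_i+q_i(1-g')^r&\le1-r\Big(g-\frac{\kappa w_i}{1-\alpha}\Big)\\
&\le\Big(1-g+\frac{\kappa w_i}{1-\alpha}\Big)^r\le(1-g)^r(1+2\kappa w_i)^r,
\end{aligned}
$$
where the second line uses Bernoulli's inequality and $(1-g)(1-\alpha)\ge1/2$. This proves (11).

Apply (11) to each of the independent coordinates of $N^*$ in turn. By (5),
$$\mathbb E\,\mathcal F(N^*)^r\le e^{2r\alpha}\mathcal F(\mathbf 1)^r.$$
By (10), for every $\mathcal I_0$ satisfying $\mathcal E$ we have $R_{\tau t}(\mathcal I)\le X+\delta/2$, where $X=e^{2\alpha}\mathcal F(N^*)$ satisfies
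$$\mathbb E[X^r\mid\mathcal I_0]\le\big(e^{5\alpha}R_t(\mathcal D)\big)^r.$$
Note that $e^{6\alpha}\le1+\epsilon$. Part (a) follows from the case $r=1$, inequality (9), and $R_{\tau t}\le1$. For part (b), Markov's inequality gives $X\le e^{6\alpha}R_t(\mathcal D)$ except with probability $e^{-\alpha r}=\rho/2$, and (9) contributes at most another $\rho/2$. $\blacksquare$

### A.2 Proof of Corollary 2

We use the minimax argument behind Le Cam's randomization criterion. Let $\mathcal A$ be the set of possible $t$-round records of the whole network. Consider the compact convex set
$$\mathcal U=\Big\{u\in\mathbb R_{\ge0}^{\Theta\times\mathcal A}:\ \sum_\theta\max_au_{\theta a}\le1\Big\}.$$
Every $u\in\mathcal U$ equals $(\mu_\theta\xi_{\theta a})$ for some decision problem. The payoff
$$\sum_{\theta,a}u_{\theta a}\big[Q_\theta(a)-(1+\epsilon)P^{\mathcal D,t}_\theta(a)\big]$$
is linear in $u$ and affine in the randomized map.

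Fix $u$ and use the Bayes rule as the map. The first part of the sum is then $\mathbb ER_{\tau t}(\mathcal I)$. Also $\sum_{\theta,a} u_{\theta a}P_\theta^{\mathcal D,t}(a)\ge R_t(\mathcal D)$, since reporting its own record is a rule for the whole network. By Theorem 1(a), the payoff is at most $\delta$.

By the minimax theorem, a single map has payoff at most $\delta$ for all $u$. Take $u$ to be the indicator of $\{\theta\}\times E$. $\blacksquare$

### A.3 Proof of Corollary 3

Put $\epsilon'=\epsilon/5$ and $\delta'=\delta/5$. Raising inclusion probabilities cannot increase the penalty, so Theorem 1 may be used with these smaller parameters.

Fix a decision problem. For $0\le j\le\lceil\log_{1+\epsilon'}(1/\delta')\rceil$, let $t_j$ be the first horizon with $R_t(\mathcal D)\le(1+\epsilon')^{-j}$, if there is one. For every $t$, some $t_j\le t$ satisfies $R_{t_j}(\mathcal D)\le(1+\epsilon')R_t(\mathcal D)+\delta'$. If the conclusion of Theorem 1(b) holds at all the $t_j$, monotonicity gives
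$$R_{\tau t}(\mathcal I)\le(1+\epsilon')^2R_t(\mathcal D)+3\delta'\qquad\text{for all }t. \tag{12}$$

The Bayes penalty depends on the problem only through $u_{\theta a}=\mu_\theta\xi_{\theta a}$. Round a number down to a power of $1+\epsilon'$, or to zero if it is below $\delta'/m$. In case (b), round the $m$ numbers $\mu_\theta$. In case (c), round the $m^2$ numbers $u_{\theta a}$. The resulting weights $u'$ satisfy
$$u'\le u\le(1+\epsilon')u'+\delta'/m,$$
and $u'\le u$ ensures that they come from a decision problem. Thus (12) for $u'$ gives, for $u$, the bound $(1+\epsilon')^3R_t(\mathcal D)+5\delta'$. This implies (1).

There are at most $Q^{d+1}$ pairs of rounded problems and horizons $t_j$, where $Q=O(\epsilon^{-1}\ln(m/\delta))$. Apply Theorem 1(b) with $\rho=Q^{-d-1}/100$ and take a union bound. $\blacksquare$

### A.4 Proof of Theorem 4

Assume $\tau\ge2$. For a pair $p\ne q$ and $\lambda\in[0,1]$, let
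$$\gamma_i(\lambda)=-\ln\sum_o\ell_i(o|p)^{1-\lambda}\ell_i(o|q)^\lambda.$$
These functions are concave and vanish at $0$ and $1$. Let $\lambda^*\in(0,1)$ maximize $\sum_i\gamma_i$, and let $C_{pq}$ be the maximum. The next lemma uses the change of measure of Shannon et al. (1967).

**Lemma 9.** $\displaystyle\sum_x\min\{P_p^{\mathcal D,t}(x),P_q^{\mathcal D,t}(x)\}\ge\exp\Big(-tC_{pq}-2\sqrt{(1+L)\,tC_{pq}}\Big).$

*Proof.* By symmetry, assume $\lambda^*\le1/2$. Draw the observations of source $i$ from the law proportional to $\ell_i(\cdot|p)^{1-\lambda^*}\ell_i(\cdot|q)^{\lambda^*}$. Let $Y_i=\ln(\ell_i(o|q)/\ell_i(o|p))$. Optimality of $\lambda^*$ gives $\sum_i\mathbb EY_i=0$.

Put $\omega_i=(Y_i-\mathbb EY_i)/2\in[-L,L]$ and
$$k_i=\ln\mathbb Ee^{\omega_i}=\gamma_i(\lambda^*)-\gamma_i(\lambda^*+\tfrac12)-\tfrac12\mathbb EY_i.$$
Then $k_i\ge0$ and $\sum_ik_i\le C_{pq}$. If $k_i\le1$, the inequality $e^x-1-x\ge x^2/(2+|x|)$ gives
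$$\mathbb E\omega_i^2\le(2+L)(e^{k_i}-1)\le4(1+L)k_i.$$
If $k_i>1$, then $\mathbb E\omega_i^2\le2L\,\mathbb E(\omega_i)_+\le2L\ln(1+e^{k_i})\le4Lk_i$.

The total log-likelihood ratio $Y$ of $t$ rounds therefore has mean zero and variance at most $16(1+L)tC_{pq}$. By Jensen's inequality, the sum in the lemma equals
$$e^{-tC_{pq}}\,\mathbb E\,e^{-\lambda^*Y_+-(1-\lambda^*)Y_-}\ \ge\ e^{-tC_{pq}-\mathbb E|Y|/2},$$
and $\mathbb E|Y|\le4\sqrt{(1+L)tC_{pq}}$. $\blacksquare$

Let $C=\min_{p\ne q}C_{pq}$. Every action is wrong for at least one member of a minimizing pair. Lemma 9 and the AM–GM inequality thus give
$$R_t(\mathcal D)\ge\nu\exp\big(-(1+\epsilon/4)tC-4(1+L)/\epsilon\big). \tag{13}$$

Next we bound the penalty of $\mathcal I$. Fix a pair with $C_{pq}>0$. The quantity $\gamma_i(1/2)=-\ln(1-h_i/2)$ is at most $L/2$, and it is at most $h_i$ when $h_i\le1$. Also $h\le2C_{pq}$. By concavity and (3),
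$$\gamma_i(\lambda^*)\le2\gamma_i(1/2)\le(2+L)h_i\le2(2+L)\sigma_iC_{pq}.$$

Let $X_i=\mathbf 1\{i\in\mathcal I\}\gamma_i(\lambda^*)/p_i$. Terms with $p_i=1$ are constant, and the second moments of the others sum to at most $2(2+L)C_{pq}^2/B$. Suppose $B\ge64(2+L)\epsilon^{-2}\ln(100m^2)$. By (4), with probability at least $0.99$, every pair satisfies $\sum_iX_i\ge(1-\epsilon/4)C_{pq}$. Since $\tau p_i\ge1+\epsilon$, this implies
$$\tau\sum_{i\in\mathcal I}\gamma_i(\lambda^*)\ge(1+\epsilon/2)C_{pq}.$$
The Chernoff bound for the maximum likelihood rule now gives, for all $t$,
$$R_{\tau t}(\mathcal I)\le m\,e^{-(1+\epsilon/2)tC}. \tag{14}$$

Let $K=4\epsilon^{-1}\ln(m/\nu)+16(1+L)\epsilon^{-2}$. If $tC\ge K$, then (13) and (14) give $R_{\tau t}(\mathcal I)\le R_t(\mathcal D)$. If $tC<K$, then (13) gives $R_t(\mathcal D)\ge e^{-2K}$. Corollary 3(a), with accuracy $\epsilon/2$ and $\delta=\epsilon e^{-2K}/2$, covers all these remaining horizons with probability at least $0.99$. It requires $B=\tilde O(\epsilon^{-5}K)$. $\blacksquare$

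### A.5 Proof of Theorem 5

Split $\Theta$ into groups of size $d$, and let $\beta=1/(1+e^L)$. The network has two kinds of sources.

- For each pair $\{p,q\}$ inside a group, one source outputs $1$ with probability $1-\beta$ under $p$, probability $\beta$ under $q$, and probability $1/2$ otherwise.
- For each group, one source outputs $1$ with probability $1-\beta$ on the group and probability $\beta$ off it.

Then $n=m(d-1)/2+m/d$, and all log-likelihood ratios are at most $L$. For any two hypotheses, some source has Bhattacharyya coefficient $2\sqrt{\beta(1-\beta)}\le2e^{-L/2}$. The maximum likelihood rule gives the bound on $R_t(\mathcal D)$.

Now choose a uniformly random within-group pair $\{p,q\}$, independently of $\mathcal I$. Its own source lies in $\mathcal I$ with probability at most $1/2$, because $\mathbb E|\mathcal I|\le m(d-1)/4$. The expected number of observations from pair sources involving $p$ or $q$ is at most $4\tau t\,\mathbb E|\mathcal I|/m\le2\lambda dt$. So with probability at least $1/4$, the pair's own source is absent and there are at most $8\lambda dt$ such observations.

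On this event, each of these observations is a fair bit under one of $p,q$, so its two laws have overlap $\sum_o\min\{\ell(o|p),\ell(o|q)\}\ge1/2$. All other observations have the same law under $p$ and $q$. The overlap of product laws is at least the product of the overlaps. Hence the Bayes error for the uniform prior on $\{p,q\}$ is at least $2^{-8\lambda dt}/2$.

The uniform prior on $\Theta$ is the average of these two-point priors, and the Bayes penalty is concave in the prior. Averaging proves the claim. $\blacksquare$

## Appendix B. Limitations of Fixed Information Sets

Corollary 2 averages over $\mathcal I$, and Corollary 3(c) allows only $m$ actions. If both restrictions are dropped, exponentially many sources are needed.

**Proposition 10.** *There is a constant $c>0$ such that, for all large $m$, some network with $n=2^m$ and $L\le\ln3$ has the following property. For every fixed allocation of at most $4n$ observations to at most $e^{cm}$ sources, there is a decision problem on which the allocation has Bayes penalty at least $R_1(\mathcal D)+c$.*

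*Proof.* Let $\beta>0$ be a small constant. Source $b\in\{\pm1\}^m$ *fires* with probability $r_b(\theta)=(\beta/n)(1+b_\theta/2)$. Let $\mathcal I$ be the set of sources used, and suppose $|\mathcal I|\le e^{\beta^4m/4}$. Take the uniform prior and
$$\mathcal A=\big\{a\in\{\pm1\}^m:\ |\langle a,b\rangle|\le\beta^2m\ \text{ for all }b\in\mathcal I\cup\{\mathbf 1\}\big\},\qquad\xi_{\theta a}=\frac{1-a_\theta}2.$$
By Hoeffding's inequality, for large $m$ the set $\mathcal A$ contains all but a fraction $\beta$ of the sign vectors.

In both experiments, the firing probabilities $r_j(\theta)$ of the individual observations sum to at most $6\beta$. Up to an $\ell_1$ error of $O(\beta^2)$, observation $j$ alone fires with probability $r_j(\theta)$, and otherwise nothing fires. Consider a rule that takes action $a^j$ in the first case and $a^0$ in the second. It satisfies
$$\mathbb E[a_\theta]=\frac{\langle a^0,\mathbf 1\rangle}m+\frac1m\sum_j\langle a^j-a^0,r_j\rangle+O(\beta^2).$$

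For the given allocation this is $O(\beta^2)$, by the definition of $\mathcal A$. For the whole network, $\sum_br_b=\beta\mathbf 1$, and choosing $a^b=b$ whenever $b\in\mathcal A$ gives at least $\beta/2-O(\beta^2)$. The two penalties therefore differ by at least $\beta/4-O(\beta^2)$. Take $\beta$ small and $c=\beta^4/4$. $\blacksquare$

A spectral sparsifier of $H=\sum_iH_i$ that uses at most $4n$ observations on polynomially many sources is such an allocation. Thus Theorem 1 does not follow from spectral approximation of the matrices $H_i$.
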